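\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grk}{grk}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\Image}{Image}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\GF}{\mathbb{G}_F}
\newcommand{\ctrb}{\langle A \,|\, \mathscr{B}_{\cS}\rangle}
\newcommand{\unob}{[C_{\cT} \,|\, A]}
\newcommand{\pf}[1]{\smallskip\noindent\textbf{Proof of #1:}}
\newcommand{\eop}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE\bf Short Proofs of the Structural Completeness Criteria for
Multi-channel Linear Systems with Dependent Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
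A parameterized multi-channel linear system is structurally complete if its
fixed spectrum is empty for some parameter value. Liu and Morse characterized
this property for polynomial parameterizations, for linear parameterizations
in which each parameter enters with rank one, and, graphically, for rank-one
parameterizations with binary coefficients. Short proofs of all three
theorems are given here, starting from the definitions and quoting no result
of decentralized control or structural controllability. The rank-one
criterion is obtained by differentiating the logarithm of the closed-loop
characteristic polynomial twice, first in a parameter and then in a feedback
gain.
\end{abstract}

\section{Introduction}

Consider a linear system with $k$ channels,
\begin{equation}\label{eq:sys}
\dot x = Ax+\sum_{i=1}^k B_iu_i,\qquad y_i=C_ix,
\end{equation}
where $A\in\R^{n\times n}$, $B_i\in\R^{n\times m_i}$, and
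$C_i\in\R^{l_i\times n}$. Under decentralized control, the controller of
channel $i$ reads only $y_i$ and drives only $u_i$. The limitation which this
imposes is measured by the \emph{fixed spectrum}
\begin{equation*}
\Lambda_F=\bigcap_{F_1,\dots,F_k}
\sigma\Big(A+\sum_{i=1}^k B_iF_iC_i\Big),
\end{equation*}
in which $\sigma$ stands for the set of eigenvalues and $F_i$ ranges over
$\R^{m_i\times l_i}$. By a theorem of Wang and Davison \cite{WD},
decentralized linear time-invariant controllers can stabilize (\ref{eq:sys})
exactly when $\Lambda_F$ lies in the open left half plane. A rank test for
membership in $\Lambda_F$ was found by Anderson and Clements \cite{AC} and
later rederived from matroid intersection \cite{LMmatroid}.

When the coefficients of (\ref{eq:sys}) depend on uncertain parameters, one
asks whether $\Lambda_F$ is empty for some parameter value. Sezer and
\v{S}iljak \cite{SS} answered this in the setting of Lin \cite{Lin}, where
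each nonzero entry is a separate parameter, and their answer was put in
graphical form in \cite{PSS}. Liu and Morse \cite{LM} named the property
\emph{structural completeness} and allowed a parameter to occupy several
entries. They proved three theorems. The first extends the rank test to
polynomial parameterizations. The second, which is the central one, gives a
geometric criterion for the rank-one linear parameterizations of
\cite{CMstruct}. The third turns that criterion into a graphical one when the
coefficients are binary.

The proof of the second theorem in \cite{LM} has several prerequisites. It
starts from the first theorem, which rests on \cite{AC} and on the properness
of finite morphisms. It then uses the theory of remnant polynomials
\cite{CMchannel} to reach a structural controllability problem, and solves
that problem with the criterion in \cite{LMgraph}. The third theorem draws on
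further results of \cite{LMgraph} and \cite{PSS}.

This paper proves the same three theorems without these prerequisites. The
main argument is as follows. If a system is not structurally complete, its
closed-loop characteristic polynomial $\chi$ has a factor which is free of
the gains. For a rank-one linear parameterization, this factor contains some
parameter $p_r$, unless zero is always a closed-loop eigenvalue. As $\chi$
has degree one in $p_r$, the complementary factor does not contain $p_r$, so
$\partial\log\chi/\partial p_r$ is free of the gains. Its derivative in a
gain is therefore zero. But that derivative is a product of two transfer
functions, and recording which of them vanishes yields the partition of the
channels required by the criterion.

Several of the ingredients have a history. Describing unassignable modes by a
greatest common divisor is standard \cite{WD,AH,MurotaBook}, and so is
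separating the modes which depend on the parameters from those which do not;
see, for instance, \cite{ZZ}. The link between factors of a generic
determinant and block triangular structure goes back to Frobenius
\cite{Schneider}. It was applied to structural controllability by Hosoe and
Matsumoto \cite{HM}, and it underlies Murota's matroid treatment of
structurally fixed modes for mixed matrices \cite{Murota,MurotaBook}, which
is the earlier work closest in spirit to this one. The product formula just
mentioned is a form of the Desnanot--Jacobi identity. Its connection with
factors of multiaffine determinants appears in
\cite[Prop.~2.2 and Thm.~3.1]{AV}; see also \cite[Sec.~5]{Ahmadieh}.
Derivatives have also entered the study of fixed modes as eigenvalue
sensitivities \cite{SR}. The contribution here is the direct passage from a
gain-free factor to the criteria of \cite{LM}, by way of Lemma~\ref{lem:key}.

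Section~\ref{sec:problem} describes the parameterizations, and
Section~\ref{sec:prelim} introduces the subspaces and the graph used in the
criteria. The theorems are stated in Section~\ref{sec:main}, and
Section~\ref{sec:analyses} contains the proofs.

\section{Problem Formulation}\label{sec:problem}

The definitions in this section and the next are those of \cite{LM}. Write
$'$ for transposition, and put
\begin{gather*}
B=[B_1\ \cdots\ B_k],\qquad C=[C_1'\ \cdots\ C_k']',\\
F=\blkdiag\{F_1,\dots,F_k\}.
\end{gather*}
Thus $B$ has $m=\sum_i m_i$ columns and $C$ has $l=\sum_i l_i$ rows. The
entries of the $F_i$ are regarded as independent variables and are called
\emph{gains}.

System (\ref{eq:sys}) is \emph{polynomially parameterized} if the entries of
$A$, $B$, and $C$ are real polynomials in $p=(p_1,\dots,p_q)$. It is
\emph{linearly parameterized} if
\begin{equation}\label{eq:linear}
\begin{bmatrix}A&B\\ C&0\end{bmatrix}=\sum_{r=1}^q g_rp_rh_r
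\end{equation}
for constant columns $g_r\in\R^{n+l}$ and constant rows
$h_r\in\R^{1\times(n+m)}$. This term therefore includes the requirements that
each parameter enter with rank one and that there be no constant part. The
\emph{binary assumption} is that every entry of every $g_r$ and $h_r$ is $0$
or $1$.

A parameterized system is \emph{structurally complete} if
$\Lambda_F=\emptyset$ for some $p\in\R^q$, and \emph{structurally incomplete}
otherwise. Lemma~\ref{lem:gcd} below shows that ``some'' may be replaced by
``almost every.'' The problem is to characterize structural completeness in
each of the three classes.

\section{Preliminaries}\label{sec:prelim}

The \emph{generic rank} $\grk(A+BFC)$ is the largest rank of $A+BFC$ over all
real parameters and gains. It equals $n$ exactly when $\det(A+BFC)$ is a
nonzero polynomial.

Let $\mathbf{k}=\{1,\dots,k\}$. For a subset $\cS\subset\mathbf{k}$, which
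may be empty or all of $\mathbf{k}$, the symbol $\cT$ always denotes
$\mathbf{k}-\cS$. The matrix $B_{\cS}$ consists of the blocks $B_i$,
$i\in\cS$, side by side, and $C_{\cT}$ consists of the blocks $C_j$,
$j\in\cT$, stacked. The associated controllable and unobservable spaces are
\begin{equation*}
\ctrb=\sum_{t\ge0}\Image A^tB_{\cS},\quad
\unob=\bigcap_{t\ge0}\ker C_{\cT}A^t .
\end{equation*}
Both are $A$-invariant, and the powers $t<n$ suffice to define them. The
first is taken to be the zero subspace when $\cS$ is empty, and the second is
$\R^n$ when $\cT$ is empty. Also let
\begin{equation*}
\Lambda_{\cS}=\bigcap_{E,K}\sigma(A+B_{\cS}E+KC_{\cT}),
\end{equation*}
where $E$ and $K$ range over all real matrices of compatible sizes.

For a linearly parameterized system, consider the square matrix
\begin{equation*}
N=\begin{bmatrix}A&B&0\\ 0&0&F\\ C&0&0\end{bmatrix},
\end{equation*}
whose rows and columns are indexed, in this order, by the $n$ scalar states,
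the $m$ scalar inputs, and the $l$ scalar outputs. These indices are the
vertices of the \emph{feedback graph} $\GF$. For each parameter or gain
occurring in the $(w,v)$ entry of $N$, the graph has an arc from $v$ to $w$
whose \emph{color} is that variable. Arcs colored by gains are
\emph{feedback arcs}. They run from each output to each input of the same
channel, and no other arc leaves an output or enters an input.

A \emph{cycle subgraph} of $\GF$ is a union of vertex-disjoint directed
cycles, loops included, which contains every state. It is
\emph{multi-colored} if no two of its arcs share a color. The multi-colored
cycle subgraphs with a given set of colors form a \emph{similarity class}. A
class is \emph{unbalanced} if the number of its members with an even number
of cycles differs from the number with an odd number of cycles.

\section{Main Results}\label{sec:main}

The following are Theorems 1--3 of Liu and Morse \cite{LM}. Each is proved in
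Section~\ref{sec:analyses} with no added hypothesis.

\begin{theorem}\label{thm:poly}
For a polynomially parameterized system, structural completeness is
equivalent to the following condition. For each $\cS\subset\mathbf{k}$ there
is a $p\in\R^q$ at which
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}\lambda I-A&B_{\cS}\\ C_{\cT}&0\end{bmatrix}\ge n
\quad\text{for all }\lambda\in\sigma(A).
\end{equation}
Moreover, for given $\cS$ and $p$, (\ref{eq:rank}) holds if and only if
$\Lambda_{\cS}=\emptyset$.
\end{theorem}

\begin{theorem}\label{thm:linear}
A system with the linear parameterization (\ref{eq:linear}) is structurally
complete if and only if both of the following hold.

(a) $\grk(A+BFC)=n$.

(b) For each $\cS\subset\mathbf{k}$ there is a $p\in\R^q$ at which $\ctrb$ is
not a proper subspace of $\unob$.
\end{theorem}

\begin{theorem}\label{thm:binary}
For a system with the linear parameterization (\ref{eq:linear}) and under the
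binary assumption, the following are equivalent.

(i) The system is structurally complete.

(ii) $\grk(A+BFC)=n$, and no $\cS\subset\mathbf{k}$ and permutation matrix
$\Pi$ give, identically in $p$,
\begin{equation}\label{eq:blocks}
\begin{gathered}
\Pi A\Pi^{-1}=\begin{bmatrix}*&0&0\\ *&*&0\\ *&*&*\end{bmatrix},\qquad
\Pi B_{\cS}=\begin{bmatrix}0\\ 0\\ *\end{bmatrix},\\
C_{\cT}\Pi^{-1}=\begin{bmatrix}*&0&0\end{bmatrix},
\end{gathered}
\end{equation}
with blocks of sizes $n_1\ge0$, $n_2>0$, and $n_3\ge0$.

(iii) $\GF$ has an unbalanced similarity class, and every strongly connected
component of $\GF$ is a single input, is a single output, or contains an
input, a state, and an output.
\end{theorem}

\begin{remark}
In contrast to \cite{LM}, Theorem~\ref{thm:poly} plays no part in the proofs
of the other two. The whole proof of Theorem~\ref{thm:linear} consists of
Lemma~\ref{lem:gcd} and Section~\ref{sec:linear}.
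\end{remark}

\section{Analyses}\label{sec:analyses}

Apart from linear algebra, two textbook facts are used. One is B\'ezout's
identity for polynomials in $\lambda$ over the field $\R(p)$ of rational
functions. The other is Gauss's lemma: if a polynomial in $\R[\lambda,p]$ is
monic in $\lambda$, then its monic divisors in $\R(p)[\lambda]$ belong to
$\R[\lambda,p]$. They give the following dichotomy, which serves all three
theorems.

\begin{lemma}\label{lem:gcd}
Let $\chi(\lambda,p,z)$ be a real polynomial which is monic in $\lambda$,
where $z$ is a further vector of variables. For $p\in\R^q$, let $\Lambda(p)$
be the set of complex $\lambda$ such that $\chi(\lambda,p,z)=0$ for all real
$z$. Then one of the following holds.

(a) There is a nonzero polynomial $d(p)$ such that $\Lambda(p)=\emptyset$
whenever $d(p)\neq0$.

(b) $\chi=\phi\psi$ for real polynomials $\phi(\lambda,p)$ and
$\psi(\lambda,p,z)$, with $\phi$ monic and of positive degree in $\lambda$.
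In this case $\Lambda(p)\neq\emptyset$ for every $p$.
\end{lemma}

\pf{Lemma \ref{lem:gcd}}
Expand $\chi=\sum_\alpha c_\alpha(\lambda,p)z^\alpha$ in monomials of $z$.
Then $\Lambda(p)$ is the set of common roots of the $c_\alpha(\cdot,p)$, and
$c_0$ is monic in $\lambda$. Let $\phi$ be the monic greatest common divisor
of the $c_\alpha$ in $\R(p)[\lambda]$. If $\phi=1$, clearing denominators in
B\'ezout's identity gives $\sum_\alpha a_\alpha c_\alpha=d$ with
$a_\alpha\in\R[\lambda,p]$ and $0\neq d\in\R[p]$, so (a) holds. Otherwise
$\phi\in\R[\lambda,p]$ by Gauss's lemma, since $\phi$ divides $c_0$. Division
by a monic polynomial creates no denominators, so each $c_\alpha/\phi$ is a
polynomial and (b) holds. \eop

\subsection{Proof of Theorem \ref{thm:poly}}

Theorem~\ref{thm:poly} follows from Lemma~\ref{lem:gcd} and the rank test of
\cite{AC}. To keep the paper self-contained, the test is derived below by
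applying a classical single-channel fact to one channel at a time.

\begin{lemma}\label{lem:one}
Let $P$, $G$, $H$ be matrices over a field, with $P$ square. Suppose $P-GXH$
is singular for every matrix $X$ over that field. Then either $wP=0$ and
$wG=0$ for some row $w\neq0$, or $Pv=0$ and $Hv=0$ for some column $v\neq0$.
\end{lemma}

\pf{Lemma \ref{lem:one}}
Let $Q$ have the largest rank among the matrices $P-GXH$, and choose nonzero
$w$ and $v$ with $wQ=0$ and $Qv=0$. If $wG=0$ or $Hv=0$, the conclusion
follows. If not, take a column $b$ of $G$ and a row $c$ of $H$ with $wb\neq0$
and $cv\neq0$. Multiplying $(Q+bc)x=0$ on the left by $w$ gives $cx=0$, and
then $Qx=0$. So $\ker(Q+bc)$ lies in $\ker Q$ and omits $v$. As $Q+bc$ is
again of the form $P-GXH$, this contradicts the choice of $Q$. \eop

\begin{proposition}[cf.\ \cite{AC,LMmatroid}]\label{prp:AC}
Fix the real matrices in (\ref{eq:sys}). A complex number $\lambda$ belongs
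to $\Lambda_{\cS}$ if and only if the matrix in (\ref{eq:rank}) has rank less
than $n$. Furthermore,
$\Lambda_F=\bigcup_{\cS\subset\mathbf{k}}\Lambda_{\cS}$.
\end{proposition}

\pf{Proposition \ref{prp:AC}}
If $Z$ denotes the matrix in (\ref{eq:rank}), then
\begin{equation}\label{eq:compress}
\lambda I-A-B_{\cS}E-KC_{\cT}=
\begin{bmatrix}I&-K\end{bmatrix}Z\begin{bmatrix}I\\ -E\end{bmatrix}.
\end{equation}
This is always singular if $\rank Z<n$. If $\rank Z\ge n$, some $n\times n$
product $WZV$ is nonsingular. After a small perturbation the leading
$n\times n$ blocks of $W$ and $V$ are invertible, and factoring them out
makes (\ref{eq:compress}) nonsingular for some complex $E$ and $K$. Its
determinant is thus a nonzero polynomial in $E$ and $K$, which cannot vanish
at every real point. This proves the first claim.

The choices $E_i=F_iC_i$ and $K_j=B_jF_j$ for the blocks of $E$ and $K$ show
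that $\Lambda_{\cS}\subset\Lambda_F$. Conversely, let $\lambda\in\Lambda_F$,
so that $\lambda I-A-\sum_iB_iF_iC_i$ has identically zero determinant. For
$i=1,\dots,k$ in turn, write the current matrix as $P-B_iF_iC_i$, and apply
Lemma~\ref{lem:one} over the field of complex rational functions in the
variables of the other channels. If the lemma supplies $w$, replace
$B_iF_iC_i$ by $B_iE_i$ and put $i$ in $\cS$. Otherwise it supplies $v$, and
we replace $B_iF_iC_i$ by $K_iC_i$. Here $E_i$ and $K_i$ consist of new
variables. The determinant remains identically zero, because $w$ or $v$ is
still a null vector. After $k$ steps the matrix is the left side of
(\ref{eq:compress}), so $\lambda\in\Lambda_{\cS}$. \eop

\pf{Theorem \ref{thm:poly}}
Since $\Lambda_{\cS}\subset\sigma(A)$, Proposition~\ref{prp:AC} shows that
(\ref{eq:rank}) is equivalent to $\Lambda_{\cS}=\emptyset$, and it also gives
necessity. For sufficiency, apply Lemma~\ref{lem:gcd} to the determinant of
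(\ref{eq:compress}) with $z=(E,K)$. The hypothesis excludes case (b), so each
$\Lambda_{\cS}$ is empty off the zero set of a nonzero polynomial
$d_{\cS}(p)$. Hence $\Lambda_F=\emptyset$ wherever
$\prod_{\cS}d_{\cS}(p)\neq0$. \eop

\subsection{Proof of Theorem \ref{thm:linear}}\label{sec:linear}

From now on the system is linearly parameterized. Let
\begin{equation*}
M=\blkdiag\{\lambda I_n,I_m,I_l\}-N,\qquad \chi=\det M .
\end{equation*}
Taking a Schur complement gives $\chi=\det(\lambda I-A-BFC)$. In particular,
$M$ is invertible over the rational functions in $\lambda$, $p$, and the
gains.

Every parameter and every gain enters $N$ through a column times a row. The
coefficient of $p_r$ is $\hat g_r\hat h_r$, where $\hat g_r$ is $g_r$ padded
with zeros at the inputs and $\hat h_r$ is $h_r$ padded with zeros at the
outputs. The coefficient of the gain from output $y$ to input $u$ is
$e_ue_y'$, where $e_v$ is the unit vector of vertex $v$. By the identity
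$\det(M-tbc)=\chi\cdot(1-t\,cM^{-1}b)$ for a column $b$ and a row $c$, the
polynomial $\chi$ has \emph{degree at most one in each parameter and each
gain}, and
\begin{equation}\label{eq:log}
\hat h_rM^{-1}\hat g_r=-\frac1\chi\frac{\partial\chi}{\partial p_r}.
\end{equation}
The next lemma is the heart of the paper.

\begin{lemma}\label{lem:key}
Suppose a linearly parameterized system is structurally incomplete and
$\grk(A+BFC)=n$. Then there are an index $r$ and a set
$\cS\subset\mathbf{k}$ with the following property. If $g$ and $h$ consist of
the first $n$ entries of $g_r$ and $h_r$, then for all $t\ge0$ and all $p$,
\begin{equation}\label{eq:zero}
C_{\cT}A^tg=0,\quad C_{\cT}A^tB_{\cS}=0,\quad hA^tB_{\cS}=0,
\end{equation}
whereas $hA^sg$ is a nonzero polynomial in $p$ for some $s\ge0$.
\end{lemma}

\pf{Lemma \ref{lem:key}}
\emph{Choice of $r$.} Lemma~\ref{lem:gcd}, with the gains as $z$, gives
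$\chi=\phi\psi$, where $\phi$ is free of the gains and is monic of positive
degree in $\lambda$. At $p=0$ we have $\chi=\lambda^n$, so $\phi(0,0)=0$. The
rank hypothesis says that $\chi$ does not vanish identically at $\lambda=0$,
so $\phi(0,p)$ is not the zero polynomial. Hence $\phi$ contains some $p_r$.
As $\chi$ has degree at most one in $p_r$, the factor $\psi$ does not contain
$p_r$. By (\ref{eq:log}),
\begin{equation*}
\tau:=\hat h_rM^{-1}\hat g_r=-\frac1\phi\frac{\partial\phi}{\partial p_r}
\end{equation*}
is a nonzero rational function which is free of the gains.

\emph{Choice of $\cS$.} Let $\cS$ be the set of channels having an output $y$
for which the rational function $e_y'M^{-1}\hat g_r$ is nonzero. Let $L$ be
the matrix whose first row is $\hat h_r$ and whose other rows are the $e_y'$
for the outputs of the channels in $\cT$. The column $LM^{-1}\hat g_r$ has
entries $\tau,0,\dots,0$, so it is free of the gains. Take any input $u$ of a
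channel in $\cS$, and an output $y$ of that channel with
$e_y'M^{-1}\hat g_r\neq0$. Differentiating $LM^{-1}\hat g_r$ in the gain from
$y$ to $u$ gives
\begin{equation*}
(LM^{-1}e_u)\,(e_y'M^{-1}\hat g_r)=0,
\end{equation*}
and therefore $LM^{-1}e_u=0$. If $U$ has all these $e_u$ as its columns, then
\begin{equation}\label{eq:closed}
LM^{-1}\begin{bmatrix}\hat g_r&U\end{bmatrix}
=\begin{bmatrix}\tau&0\\ 0&0\end{bmatrix}.
\end{equation}

\emph{Opening the loop.} Set $F=0$. Then $M$ is still invertible, with
inverse
\begin{equation*}
\begin{bmatrix}I\\ 0\\ C\end{bmatrix}(\lambda I-A)^{-1}
\begin{bmatrix}I&B&0\end{bmatrix}+\blkdiag\{0,I_m,I_l\}.
\end{equation*}
Expanding $(\lambda I-A)^{-1}$ in powers of $1/\lambda$ turns
(\ref{eq:closed}) into
\begin{equation*}
D+\sum_{t\ge0}\lambda^{-t-1}
\begin{bmatrix}h\\ C_{\cT}\end{bmatrix}A^t
\begin{bmatrix}g&B_{\cS}\end{bmatrix}
=\begin{bmatrix}\tau&0\\ 0&0\end{bmatrix},
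\end{equation*}
with $D$ constant. The three zero blocks give (\ref{eq:zero}). The upper left
entry of $D$ is zero, because $\hat g_r$ vanishes at the inputs and
$\hat h_r$ at the outputs. As $\tau\neq0$, some $hA^sg$ is nonzero. \eop

\pf{Theorem \ref{thm:linear}}
Given $\cS$ and $p$, abbreviate $\mathscr{X}=\ctrb$ and $\mathscr{Y}=\unob$.

(Necessity) If (a) fails, then $0\in\Lambda_F$ for every $p$. If (b) fails,
there is an $\cS$ with $\mathscr{X}\subsetneq\mathscr{Y}$ for every $p$. Each
term $B_iF_iC_i$ maps $\mathscr{Y}$ into $\mathscr{X}$: for $i\in\cS$ its
image lies in $\mathscr{X}$, and for $i\in\cT$ it vanishes on $\mathscr{Y}$.
So $A+BFC$ leaves both spaces invariant and induces the same map as $A$ on
the nonzero space $\mathscr{Y}/\mathscr{X}$. The eigenvalues of that map
belong to $\Lambda_F$, which is thus nonempty for every $p$.

(Sufficiency) Suppose (a) holds and the system is structurally incomplete. We
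show that the set $\cS$ of Lemma~\ref{lem:key} violates (b). By
(\ref{eq:zero}), for every $p$,
\begin{equation*}
A^sg\in\mathscr{Y},\qquad \mathscr{X}\subset\mathscr{Y},\qquad
h\mathscr{X}=0 .
\end{equation*}
Let $\mathcal{P}$ be the set of $p$ at which $\mathscr{X}=\mathscr{Y}$. The
nonzero polynomial $hA^sg$ vanishes on $\mathcal{P}$, so $\mathcal{P}$ has no
interior point. On the other hand, $\dim\mathscr{X}$ is the rank of the
controllability matrix of $(A,B_{\cS})$, and $n-\dim\mathscr{Y}$ is the rank
of the observability matrix of $(C_{\cT},A)$. Since
$\mathscr{X}\subset\mathscr{Y}$, we have $p\in\mathcal{P}$ exactly when these
ranks add up to at least $n$. Small perturbations do not lower ranks, so
$\mathcal{P}$ is open. Hence $\mathcal{P}$ is empty, and
$\mathscr{X}\subsetneq\mathscr{Y}$ for every $p$. \eop

\subsection{Proof of Theorem \ref{thm:binary}}

The rank condition is translated first. The following statement is also a
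lemma of \cite{LM}. Here it is read off from the classical expansion of a
determinant over cycles, applied to $M$ instead of $A+BFC$.

\begin{lemma}\label{lem:cycles}
Under the binary assumption, $\grk(A+BFC)=n$ if and only if $\GF$ has an
unbalanced similarity class.
\end{lemma}

\pf{Lemma \ref{lem:cycles}}
Each entry of $N$ is the sum of the colors of the corresponding arcs. At
$\lambda=0$, the matrix $M$ is $-N$ with a diagonal $1$ added at each input
and output. The terms in the full permutation expansion of $\det M$ therefore
correspond to the cycle subgraphs $\mathbb{H}$, the diagonal $1$'s accounting
for the vertices outside $\mathbb{H}$. A cycle of length $t$ contributes the
sign $(-1)^{t-1}(-1)^t=-1$. If $c(\mathbb{H})$ is the number of cycles, then
\begin{equation*}
\chi|_{\lambda=0}=\sum_{\mathbb{H}}(-1)^{c(\mathbb{H})}
\prod_{\text{arcs }a\text{ of }\mathbb{H}}\operatorname{color}(a).
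\end{equation*}
The terms with a repeated color cancel, since $\chi$ has degree at most one
in each color. The coefficient of any other monomial is the number of even
members of its similarity class minus the number of odd members. So
$\chi|_{\lambda=0}$ is nonzero exactly when some class is unbalanced. \eop

\pf{Theorem \ref{thm:binary}}
(i)$\Rightarrow$(ii). Suppose (\ref{eq:blocks}) holds. For every $p$, the
space $\ctrb$ lies in the coordinate subspace of the third block, and $\unob$
contains the coordinate subspace of the second and third blocks. As $n_2>0$,
condition (b) of Theorem~\ref{thm:linear} fails. Thus (ii) follows from the
necessity part of that theorem.

(ii)$\Rightarrow$(iii). Lemma~\ref{lem:cycles} provides the unbalanced class.
Every cycle of $\GF$ contains a state, so a component without a state is a
single vertex. A component with a state contains an input if and only if it
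contains an output, since inputs are entered and outputs are left only along
feedback arcs. It remains to exclude a component $\mathcal{K}$ consisting of
states alone.

Given such a $\mathcal{K}$, let $\mathcal{R}\supset\mathcal{K}$ be the set of
vertices reachable from it. No arc leaves $\mathcal{R}$. No arc leaves
$\mathcal{R}-\mathcal{K}$ either, because $\mathcal{K}$ is a component. Let
$\cS$ be the set of channels with an output in $\mathcal{R}$. The inputs of
these channels lie in $\mathcal{R}-\mathcal{K}$, and the outputs of the other
channels lie outside $\mathcal{R}$. List first the states outside
$\mathcal{R}$, then those in $\mathcal{K}$, and then the rest. This ordering
gives (\ref{eq:blocks}), contrary to (ii).

(iii)$\Rightarrow$(i). Suppose the system is structurally incomplete. By
Lemma~\ref{lem:cycles}, Lemma~\ref{lem:key} applies. All coefficients in $A$,
$B$, $C$, $g$, and $h$ are nonnegative, so contributions of different walks
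to a product of these matrices cannot cancel. Since $hA^sg\neq0$, there is a
walk, possibly of length zero, from a state $a$ in the support of $g$ to a
state $b$ in the support of $h$. There is also an arc of color $p_r$ from $b$
to $a$. So $a$ and $b$ lie in one component, and by (iii) that component
contains an input. Consequently some walk from $a$ to $b$ uses a feedback
arc.

Let $i_1,\dots,i_\nu$ be the channels of the successive feedback arcs on this
walk, and cut the walk at these arcs. The pieces show that each of
\begin{equation*}
C_{i_1}A^tg,\qquad C_{i_{j+1}}A^tB_{i_j}\ \ (1\le j<\nu),\qquad
hA^tB_{i_\nu}
\end{equation*}
is nonzero for a suitable $t$. The first equation in (\ref{eq:zero}) gives
$i_1\in\cS$. The second then gives $i_2,\dots,i_\nu\in\cS$ in turn. The third
gives $i_\nu\notin\cS$, a contradiction. \eop

\section{Concluding Remarks}

The three criteria of \cite{LM} have been derived from linear algebra and one
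greatest common divisor. The argument also shows what each hypothesis is for.
The absence of a constant part in (\ref{eq:linear}), together with the rank
condition, forces the gain-free factor of $\chi$ to contain a parameter. The
rank-one hypothesis keeps that parameter out of the complementary factor and
makes the logarithmic derivative a scalar transfer function. The binary
assumption is needed only to read matrix products and determinants from an
unweighted graph.

\end{document}
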